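\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RM}{\bar R_{\mathrm{MASS}}}

\begin{document}
\title{Tight Regret Bounds for Mobility-Aware Sensor Scheduling with Arriving and Departing Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative perception, a vehicle must keep choosing a neighbor from which to request sensor data, while the gains of its neighbors drift and the neighbors come and go. For gains that follow reflected Gaussian walks with step size $\sigma$, Jia et al.\ bounded the average regret of their MASS algorithm by $O(\sigma^2L^3)+2\lambda$, where $L=\log(1/\sigma)$ and $\lambda$ is the arrival rate. Their theorem covers two candidates at a time, and they conjectured $O(V\sigma^2L^3)+2\lambda$ for $V$ candidates. In this paper, we prove the conjecture for traffic that is independent of the gains, and replace the coefficient $2$ by the asymptotically optimal $(V-1)/(2V+2)$. We then let the traffic react to all past gains and decisions. With $v=V\sigma^2$, the minimax regret is $\Theta(\lambda+L^2(v+v^{2/3}\lambda^{1/3}))$ if newcomers have uniform gains, and $\Theta(\lambda+L^2(v+\sqrt{v\lambda}))$ if their gains are arbitrary. MASS attains these rates with one parameter that depends only on $\sigma$. The upper bounds hold for every $V$, and the lower bounds for $V\le\sigma^{-\gamma}$ with any fixed $\gamma<1$.
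\end{abstract}

\begin{IEEEkeywords}
Cooperative perception, sensor scheduling, restless multi-armed bandit, dynamic candidates, minimax regret.
\end{IEEEkeywords}

\section{Introduction}
Cooperative perception (CP) lets an automated vehicle see past occlusions by using the sensors of a nearby cooperative vehicle (CoV). When the bandwidth supports one such link, the vehicle learns the perception gain only of the CoV that it schedules. The other gains drift unobserved, so scheduling is a restless multi-armed bandit (RMAB) problem.

Jia, Mao, Sun, Zhou, and Niu \cite{mass} introduced the mobility-aware sensor scheduling (MASS) algorithm for this problem. Let $\sigma$ be the step size of the gains, $L=\log(1/\sigma)$, and $\lambda$ the arrival rate of candidates. Their main result \cite[Theorem 2]{mass} bounds the expected average regret by $O(\sigma^2L^3)+2\lambda$ when at most two candidates are present at a time. The bound $O(V\sigma^2L^3)+2\lambda$ for $V$ candidates is left open as \cite[Conjecture 1]{mass}.

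The number of candidates is not the only limitation. The analysis in \cite{mass} treats the gains of the present CoVs as independent and uniform. This is justified when the traffic is independent of the gains. On a road, however, both the gain of a CoV and its departure depend on its position. The CoVs that stay are then a selected sample, and their gains may be close together far more often than independence would suggest.

We remove both limitations. Write $v=V\sigma^2$. The paper makes three contributions:
\begin{enumerate}
\item For \emph{exogenous} traffic, which is independent of the gains, we prove the conjecture for every $V$. We also reduce the coefficient of $\lambda$ to $\frac{V-1}{2(V+1)}+O(1/L)$, and a smaller parameter reduces $L^3$ to $L^2$.
\item We bound the regret of MASS under \emph{adaptive} traffic, whose arrivals and departures depend arbitrarily on the past. We do the same under \emph{adversarial} traffic, which also chooses the gains of newcomers.
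\item We prove matching lower bounds for all online algorithms, which gives Table \ref{tab:main}. We also show that the conjecture, with the parameter stated in \cite{mass}, does not extend to adaptive traffic.
\end{enumerate}

\begin{table}[!t]
\centering
\caption{Minimax Regret, and the Least $b$ for Which $O(vL^b)+2\lambda$ Is Achievable for All $\lambda$}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Traffic}&\textbf{Order of regret}&$b$\\\hline\hline
Exogenous&$\lambda+L^2v$&2\\\hline
Adaptive&$\lambda+L^2(v+v^{2/3}\lambda^{1/3})$&3\\\hline
Adversarial&$\lambda+L^2(v+v^{1/2}\lambda^{1/2})$&4\\\hline
\end{tabular}
\end{table}

Section \ref{sect:related} reviews earlier work. Sections \ref{sect:model} and \ref{sect:alg} give the model and the algorithm. The results are stated in Section \ref{sect:analysis}, Section \ref{sect:conclusion} concludes, and the proofs are in the appendices.

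\section{Related Work}\label{sect:related}
\subsection{Learning-Based Scheduling of CP}
The algorithm and the gain model studied here are those of \cite{mass}. The follow-up C-MASS \cite{cmass} schedules several CoVs under a bandwidth budget, and gives an approximation guarantee for the resulting coverage problem. Our subject is instead the regret accumulated over a trip.

\subsection{Bandits in Changing Environments}
\textbf{Drifting rewards}.
Slivkins and Upfal \cite{su} introduced bandits whose rewards follow reflected random walks. For a fixed set of $V$ arms that reveal their states when played, with $V$ not too large, they obtain a lower bound $\Omega(V\sigma^2)$ and match it up to logarithmic factors. Their algorithm alternates between a leader and activated arms. Chen, Golrezaei, and Bouneffouf \cite{ar} develop this approach for autoregressive rewards. We borrow two ideas from \cite{su}, both also used in \cite{mass}: restricting attention to well-behaved paths, and paying for a poor decision with the idle time that accompanies it.

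\textbf{Changing sets of arms}.
Arms expire in mortal bandits \cite{mortal}, are temporarily unavailable in sleeping bandits \cite{sleep,nm}, and arrive over time in \cite{arrive}. In these models, an arm either has a fixed reward distribution or is compared with a benchmark weaker than the best reward of each slot.

In short, the first line of work keeps the arms fixed, and the second does not track a drifting optimum. The mixed terms in Table \ref{tab:main} arise only when drift and turnover act together.

\section{System Model and Problem Formulation}\label{sect:model}
\subsection{System Overview}
A trip has $T$ slots. CoVs are numbered in order of arrival, and CoV $i$ is a candidate during an interval of slots starting at $b_i$. The candidate set $\cV_t$ has at most $V$ members, where $V\ge2$. The arrival rate $\lambda$ is the expected number of arrivals in slots $2,\dots,T$, divided by $T$. Hence $\lambda\le V$.

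The normalized gain of CoV $i$ starts from an \emph{entry gain} $G_i(b_i)\in[0,1]$ and evolves as
\begin{align}
G_i(t+1)=f_I\big(G_i(t)+X_{i,t-b_i}\big).
\end{align}
The $X_{i,n}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, and the reflection $f_I(x)$ is the distance from $x$ to $2\mathbb Z$. For the analysis, each walk continues after its CoV leaves, and the candidate set is frozen after slot $T$.

\subsection{Traffic Models}
The traffic and the scheduler have private random seeds, independent of each other and of the increments. Let $\cF_t$ be generated by the seeds and all gains up to slot $t$. We consider three classes, each containing the previous one.

\textbf{Exogenous:} The sequence $(\cV_t)$ is an arbitrary function of the traffic seed. Entry gains are i.i.d.\ uniform on $[0,1]$, independent of the seeds and increments.

\textbf{Adaptive:} Entry gains are as above, but $\cV_t$ is any $\cF_{t-1}$-measurable set that respects the rules of the previous subsection. Thus the traffic may react to all past decisions and gains, including unobserved ones.

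\textbf{Adversarial:} The entry gains at slot $t$ are also chosen as arbitrary $\cF_{t-1}$-measurable values.

\subsection{Problem Formulation}
An online algorithm $\mathcal A$ chooses $a_t\in\cV_t$ using its seed, the sets $\cV_1,\dots,\cV_t$, and the observations $G_{a_u}(u)$ for $u<t$. Put $G^*(t)=\max_{i\in\cV_t}G_i(t)$ and $R_t=G^*(t)-G_{a_t}(t)$, with $R_t=0$ if $\cV_t$ is empty. The expected average learning regret is
\begin{align}
\bar R_{\mathcal A}=\frac1T\,\E\sum_{t=1}^TR_t.
\end{align}
The minimax regret of a class is $\inf_{\mathcal A}\sup\bar R_{\mathcal A}$. The supremum is over traffic in that class with at most $V$ candidates and arrival rate at most $\lambda$.

\section{The MASS Algorithm}\label{sect:alg}
We recall the algorithm of \cite{mass}. It has a parameter $\beta$ and stores the last slot $\tau_i$ at which each candidate was scheduled. At slot $t$, it acts as follows:
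\begin{enumerate}
\item If some candidate has never been scheduled, it schedules the one with the smallest number. We call this a \emph{first visit}.
\item Otherwise, it schedules a candidate with the largest index
\begin{align}
\tilde g_i(t)=G_i(\tau_i)+\beta\sqrt{t-\tau_i}.
\end{align}
\end{enumerate}
The order of first visits is unspecified in \cite{mass}, and any order that ignores the gains would serve. The algorithm needs no knowledge of $V$, $\lambda$, $T$, or the traffic class.

\section{Performance Analysis}\label{sect:analysis}
\subsection{Assumptions}
Throughout, $\sigma\le1/e$ and $T\ge\sigma^{-2}$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They are absolute in the upper bounds and may depend on $\gamma$ in the lower bounds.

By symmetry of the increments, a walk started at $x$ has the law of $(f_I(x+\xi_n))_{n\ge0}$, where $\xi_n$ is an unreflected Gaussian walk from $0$. As $f_I$ is $1$-Lipschitz, its displacement is at most $|\xi_n|$. The $n$-step density $p_r(x,y)$, where $r=\sigma\sqrt n$, is symmetric, so the uniform law is stationary. For $0<r\le1$,
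\begin{align}\label{eq:kernel}
\frac{e^{-(x-y)^2/2r^2}}{\sqrt{2\pi}\,r}\le p_r(x,y)\le\frac5r\,e^{-|x-y|/r}.
\end{align}
To see this, note that $p_r(x,y)$ sums the $\mathcal N(x,r^2)$ density over the points $z\in\pm y+2\mathbb Z$. Each term is at most $e^{-|z-x|/r}/r$, and $|z-x|\ge|x-y|$. The upper bound follows from four geometric series of ratio at most $e^{-2}$.

\subsection{Bounds under Exogenous Traffic}
Let $E_t$ be the event that
\begin{align}
|G_i(u)-G_i(t)|\le\beta\sqrt{|u-t|},\quad\forall i\in\cV_t,\ u\ge b_i.
\end{align}
\begin{lemma}\label{lem:well}
If $\beta\ge4\sigma\sqrt L$, then $P(\bar E_t)\le4V\sigma^6$ in every traffic class.
\end{lemma}
\begin{proof}See Appendix \ref{app:well}.\end{proof}

We next bound the regret by a quantity that involves only the gains and the candidate sets. For a nonempty set $S$ of CoVs, let
\begin{align}
N_\delta(S,t)=\Big|\big\{i\in S:G_i(t)\ge\max_{j\in S}G_j(t)-\delta\big\}\Big|-1,
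\end{align}
and let $N_\delta(\emptyset,t)=0$. A \emph{subsystem} is a sequence $S_t=\cV_t\cap\cV_{\phi(t)}$, where $\phi$ is deterministic and nondecreasing with $1\le\phi(t)\le t$. A CoV enters and leaves a subsystem at most once. We say that the traffic has \emph{crowding} at most $\rho$ if, for every subsystem and every $\delta\ge\sigma$,
\begin{align}\label{eq:crowd}
\E\sum_{t=1}^TN_\delta(S_t,t)\le\rho\,\delta\,T.
\end{align}

\begin{lemma}\label{lem:reduce}
Let $\beta\ge4\sigma\sqrt L$, and let $R^{\rm first}$ be the total regret of first visits. In every traffic class, crowding at most $\rho$ implies
\begin{align}
\RM\le\frac{\E R^{\rm first}}T+C\beta^2L(\rho+V)+\frac{C\lambda}L.
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:reduce}.\end{proof}

The argument in \cite{mass} needs the best CoV to be scheduled within one further slot, which is what confines it to two candidates. Lemma \ref{lem:reduce} uses no such property.

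\begin{theorem}[Exogenous Traffic]\label{thm:exo}
Let $\beta\ge4\sigma\sqrt L$ and $\kappa_V=\frac{V-1}{2(V+1)}$. For every $V$ and all exogenous traffic,
\begin{align}
\RM\le CV\beta^2L+(\kappa_V+C/L)\lambda.
\end{align}
\end{theorem}
\begin{proof}See Appendix \ref{app:exo}.\end{proof}

\begin{remark}
The choice $\beta=15\sigma L$ gives $O(V\sigma^2L^3)+2\lambda$, which is Conjecture 1 of \cite{mass}. Indeed, if $C/L>1$, then $\sigma$ is bounded below and $\RM\le1$ suffices. A trip shorter than $\sigma^{-2}$ by a constant factor is covered by prolonging it without arrivals. The choice $\beta=4\sigma\sqrt L$ replaces $L^3$ by $L^2$.
\end{remark}

\subsection{Bounds under Gain-Dependent Traffic}
The gains of the present CoVs may now be dependent and nonuniform. We measure their local density by
\begin{align}
\Lambda_k(S,t)=\max_{F\subseteq S,\,|F|>k}\frac{|F|-1}{\max\{\sigma,\operatorname{diam}_tF\}},
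\end{align}
where $k\ge1$ and $\operatorname{diam}_tF$ is the range of the gains of $F$ at slot $t$. We put $\Lambda_k=0$ if $|S|\le k$. An interval of length $r\ge\sigma$ then contains at most $k+r\Lambda_k(S,t)$ gains of $S$.

The first step shows that near ties at the top require either a high local density or frequent changes of the set.

\begin{lemma}\label{lem:restart}
Let $S'_t\subseteq S_t\subseteq\cV_t$ be $\cF_t$-measurable. Let $J$ be the number of maximal intervals of the trip on which the pair $(S'_t,S_t)$ is constant. For $\delta\ge\sigma$, let $Q_t(S',S)$ count the $j\in S'_t$ such that
\begin{align}
\Big|G_j(t)-\max_{i\in S_t\setminus\{j\}}G_i(t)\Big|\le\delta,
\end{align}
where $\max\emptyset=-\infty$. Then, with sums over $t\le T$,
\begin{align}
\E\sum_tQ_t(S',S)\le C\delta\Big(&\E\sum_t\Lambda_k(S'_t,t)\nonumber\\
&+\frac k\sigma\sqrt{T\,\E J}+kT\Big).
\end{align}
\end{lemma}
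\begin{proof}See Appendix \ref{app:restart}.\end{proof}

The second step limits the density that the traffic can build from a given number of arrivals. Fix a bounded stopping time $s\ge1$, integers $n\ge0$ and $0\le u<\sigma^{-2}$, and put $t=s+u$. A \emph{short list} consists of the first $n$ CoVs arriving in $(s,t]$, or all of them if there are fewer. A \emph{long list} also includes $\cV_s$. With $b'_j=\max\{s,b_j\}$, give each listed CoV the weight
\begin{align}\label{eq:weight}
w_j=\frac8{\sigma\sqrt{1+t-b'_j}},
\end{align}
except that $w_j=1$ for arrivals after $s$ when we treat adaptive traffic. Let $W$ be the total weight and $\mathcal L$ the set of listed CoVs in $\cV_t$.

\begin{lemma}\label{lem:cluster}
For either list and any constant $w>0$, the following hold conditionally on $\cF_s$.
\begin{enumerate}
\item[a)] Let $q\ge1$ and $r\ge\sigma$. Let $Z$ count the tuples $j_0<\dots<j_q$ in $\cV_t$ with $j_1,\dots,j_q$ listed, whose gains at $t$ have range at most $r$. Then
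\begin{align}
\E[Z\,\mathbb I(W\le w)]\le V(2rw)^q/q!.
\end{align}
\item[b)] For $y\ge4ew$,
\begin{align}
P(\Lambda_k(\mathcal L,t)>y,\,W\le w)\le2V(2ew/y)^k.
\end{align}
\item[c)] If $k\ge2$ and $W\le w$ surely, then $\E\Lambda_k(\mathcal L,t)\le CV^{1/k}w$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:cluster}.\end{proof}

\begin{theorem}[Gain-Dependent Traffic]\label{thm:adaptive}
Put $p=3$ for adaptive traffic and $p=2$ for adversarial traffic, and let $D=\min\{1,(v/\lambda)^{1/p}\}$. For every $V$, the crowding is at most $CV/D$. Consequently, MASS with $\beta=4\sigma\sqrt L$ satisfies
\begin{align}\label{eq:main}
\RM\le CL^2\big(v+v^{1-1/p}\lambda^{1/p}\big)+(1+C/L)\lambda.
\end{align}
\end{theorem}
\begin{proof}See Appendix \ref{app:adaptive}.\end{proof}

\begin{remark}
The meaning of $D$ is as follows. A group of $V$ gains in $[1-D,1]$ disperses in about $D^2/\sigma^2$ slots. Rebuilding it takes $V$ arrivals if entry gains can be chosen, and about $V/D$ arrivals if they must be selected from uniform draws. So $D$ is the width of the tightest such group that arrivals at rate $\lambda$ can sustain. The theorem says that no strategy creates more crowding than this one, up to a constant. Any larger fixed multiple of $\sigma\sqrt L$ also gives (\ref{eq:main}), including the multiple $15$ used in the lemmas of \cite{mass}.
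\end{remark}

\subsection{Lower Bounds}
Fix $\gamma\in(0,1)$. Our constructions have $V$ \emph{seats}, each occupied by one CoV at a time. The seats evolve independently of one another and of the scheduler. Call a deterministic interval $I$ of slots \emph{$D$-crowded} if $|I|\ge D^2/(4\sigma^2)$, no occupant changes within $I$, and the following holds at each slot of $I$. The gain of every seat has a density that is at most $15/D$ everywhere and at least $1/(500D)$ on $[1-D,1]$.

\begin{lemma}\label{lem:round}
Let $2\le V\le\sigma^{-\gamma}$ and $L^{-2}\le D\le1$, with $\sigma$ small enough in terms of $\gamma$. Every online algorithm has expected total regret at least $cVDL^2$ on a $D$-crowded interval.
\end{lemma}
\begin{proof}See Appendix \ref{app:round}.\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
a) Let $2\le V\le\sigma^{-\gamma}$ and $0\le\lambda\le1$, with $\sigma$ small enough in terms of $\gamma$. The minimax regret of each class has the order given in Table \ref{tab:main}, and MASS with $\beta=4\sigma\sqrt L$ attains it.

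b) Fix $V$, and let $\sigma,\lambda\to0$ with $\lambda/(\sigma^2L^2)\to\infty$. The minimax regret under exogenous traffic is $(1+o(1))\kappa_V\lambda$, and the same algorithm attains it.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{remark}
The two mixed terms equal $(vL^3)^{2/3}\lambda^{1/3}$ and $(vL^4)^{1/2}\lambda^{1/2}$. By Young's inequality, (\ref{eq:main}) is therefore at most $O(vL^3)+2\lambda$ and $O(vL^4)+2\lambda$, respectively. Conversely, a bound $O(vL^b)+2\lambda$ evaluated at $\lambda=vL^b$ forces $2+b/p\le b$. For exogenous traffic, $\lambda=0$ forces $b\ge2$. This proves the last column of Table \ref{tab:main}.
\end{remark}

Finally, the independence of the traffic cannot be dropped if one keeps the larger parameter in the statement of the conjecture.

\begin{theorem}[Excessive Exploration]\label{thm:counter}
Let $V=2$, $\beta=15\sigma L$, and $\sigma$ be small enough. There is adaptive traffic with $\lambda\le2\sigma^2L^4$ for which $\RM\ge c\sigma^2L^{13/3}$. In particular, $\RM$ is not $O(\sigma^2L^3+\lambda)$.
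\end{theorem}
\begin{proof}See Appendix \ref{app:counter}.\end{proof}

\section{Conclusion}\label{sect:conclusion}
We have proved the conjectured regret bound of MASS for any number of candidates under exogenous traffic. We have also found the minimax regret when the traffic depends on the gains. Such dependence adds a term that couples drift with turnover, and one tuning of MASS is optimal up to constants in all three classes.

The leading constants of the mixed terms remain open, as does the minimax regret with turnover for $V\ge\sigma^{-1+o(1)}$. It would also be useful to allow correlated increments, since neighboring CoVs often see the same objects.

\appendices
\section{Proof of Lemma \ref{lem:well}}\label{app:well}
Gains lie in $[0,1]$ and $\beta\ge\sigma$, so a violation requires $0<|u-t|<\sigma^{-2}$. For each such $u$, a violating CoV belongs to $\cV_{\min\{u,t\}}$. Conditionally on $\cF_{\min\{u,t\}}$, the Gaussian tail bound gives probability at most $2Ve^{-\beta^2/2\sigma^2}\le2V\sigma^8$. There are at most $2\sigma^{-2}$ values of $u$.

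\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
Slots at which $E_t$ fails contribute at most $4V\sigma^6T$ in expectation. If $0<R_t\le2\beta$, then $N_{2\beta}(\cV_t,t)\ge1$. By (\ref{eq:crowd}), such slots contribute at most $4\beta^2\rho T$.

Consider the scales $\delta=2^{l+1}\beta<1$ with integer $l\ge0$. There are at most $2L$ of them. Call $t$ a \emph{$\delta$-error} if it is not a first visit, $E_t$ holds, and $\delta<R_t\le2\delta$. At such a slot every index is at least the corresponding gain. Hence $i=a_t$ satisfies
\begin{align*}
G^*(t)\le\tilde g_i(t)\le G_i(t)+2\beta\sqrt{t-\tau_i},
\end{align*}
and so $t-\tau_i>m$, where $m=\delta^2/(4\beta^2)=4^l$.

Cut the trip into blocks of $m$ slots. Let $n_B$ be the number of $\delta$-errors in a block $B$ with first slot $t_0$. These errors schedule distinct CoVs, all in $\cV_{t_0}$. In particular, $n_B\le V$.

i) For $\delta>1/L$, the $\delta$-errors cost at most
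\begin{align*}
2\delta V(T/m+1)=8V\beta^2T/\delta+2\delta V.
\end{align*}
The sum over these scales is at most $C(V\beta^2LT+V)$.

ii) Let $\delta\le1/L$, and suppose that $B$ is followed by a complete block $B'$. Let $e_B$ count the arrivals and departures after $t_0$ and up to the end of $B'$. For $u\in B'$, put $S_u=\cV_u\cap\cV_{t_0}$.

Take a $\delta$-error $t\in B$. We have $S_u\subseteq\cV_t$ and $\beta\sqrt{u-t}\le\delta$. If $i\in S_u$ has $G_i(t)\ge G^*(t)-2\delta$, then $E_t$ gives, for all $j\in S_u$,
\begin{align}\label{eq:close}
G_j(u)\le G^*(t)+\delta\le G_i(u)+4\delta.
\end{align}
This applies to $i=a_t$ unless that CoV has left. Therefore $n_B\le N_{4\delta}(S_u,u)+1+e_B$. If $e_B=0$ and $n_B\ge1$, then (\ref{eq:close}) applies both to $a_t$ and to the best CoV at $t$, so $N_{4\delta}(S_u,u)\ge1$. In all cases,
\begin{align*}
n_B\le2N_{4\delta}(S_u,u)+2e_B,\quad\forall u\in B'.
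\end{align*}
Average over $u\in B'$ and sum over $B$. The sets $S_u$ belong to a single subsystem, and $\E\sum_Be_B\le2(2\lambda T+V)$. At most two blocks have no complete successor. So the expected cost of the $\delta$-errors is at most
\begin{align*}
2\delta\Big(\frac{8\rho\delta T}m+8\lambda T+6V\Big)
\le C\big(\beta^2\rho T+\delta\lambda T+\delta V\big).
\end{align*}
The sum over these scales is at most $C(\beta^2L\rho T+\lambda T/L+V)$. Adding all contributions and using $1/T\le\sigma^2\le\beta^2$ proves the lemma.

\section{Proof of Theorem \ref{thm:exo}}\label{app:exo}
Condition on the traffic seed. At each slot, the gains of the candidates are then independent and uniform. Apart from the best one, each CoV counted in $N_\delta(S_t,t)$ lies within $\delta$ below the maximum of the other members of $S_t$. For a given CoV this has probability at most $\delta$. Thus the crowding is at most $V$.

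The times and targets of first visits are determined by the candidate sets. A first visit made among $n$ candidates therefore has expected regret $\frac n{n+1}-\frac12\le\kappa_V$. Hence $\E R^{\rm first}\le\kappa_V(\lambda T+V)$, and Lemma \ref{lem:reduce} completes the proof.

\section{Proof of Lemma \ref{lem:restart}}\label{app:restart}
Start a new \emph{run} whenever the pair of sets changes or the current run has lasted $\lfloor\sigma^{-2}\rfloor$ slots. There are at most $J+2\sigma^2T$ runs. Let $\ell(u)\ge0$ be the offset of slot $u$ in its run, which is $\cF_u$-measurable.

Let $Q_{u,n}$ be the count at slot $u+n$ computed with the frozen sets $(S'_u,S_u)$. Given $t$, take $n=\lceil\ell(t)/2\rceil$ and $u=t-n$. Then $Q_t=Q_{u,n}$ and $n\in\{\ell(u),\ell(u)+1\}$. It follows that
\begin{align}\label{eq:frozen}
\sum_{t\le T}Q_t\le\sum_{u\le T}\big(Q_{u,\ell(u)}+Q_{u,\ell(u)+1}\big).
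\end{align}

Condition on $\cF_u$, assume $S'_u\ne\emptyset$, and fix either value of $n$. Put $r=\sigma\sqrt n\le1$ and $\bar r=\max\{r,\delta\}$. Write $x_j=G_j(u)$ and $Y_j=G_j(u+n)$. The $Y_j$ are independent, and we may represent them so that $|Y_j-x_j|\le r|Z_j|$ for independent standard normals $Z_j$. Let $o$ maximize $x_j$ over $S'_u$, and put $\Delta_j=x_o-x_j$. We claim that $j\in S'_u$ is counted with probability at most
\begin{align}\label{eq:one}
C(\delta/\bar r)\,e^{-\Delta_j/\bar r}.
\end{align}

i) Let $r\ge\delta$. Given the other gains, $Y_j$ must fall in a specified interval of length $2\delta$. For $j=o$, (\ref{eq:kernel}) bounds the probability by $10\delta/r$. For $j\ne o$, the interval lies above $Y_o-\delta$, so the probability is at most
\begin{align*}
\frac{10\delta}r\,\E e^{-(Y_o-\delta-x_j)/r}\le\frac{10\delta}r\,e^{1-\Delta_j/r}\,\E e^{|Z_o|}.
\end{align*}

ii) Let $r<\delta$. The claim is trivial for $j=o$. Any other counted $j$ has $Y_j\ge Y_o-\delta$, hence $\Delta_j/\delta\le1+|Z_j|+|Z_o|$. The exponential Markov inequality gives (\ref{eq:one}).

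Grouping the $\Delta_j$ into intervals of length $\bar r$ gives $\sum_je^{-\Delta_j/\bar r}\le2(k+\bar r\Lambda_k(S'_u,u))$. Also $\bar r\ge\sigma\sqrt{(\ell(u)+1)/2}$, because $\delta\ge\sigma$. Therefore
\begin{align*}
\E[Q_{u,n}\mid\cF_u]\le C\delta\Big(\Lambda_k(S'_u,u)+\frac k{\sigma\sqrt{\ell(u)+1}}\Big).
\end{align*}
Summing within each run and applying the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{u\le T}(\ell(u)+1)^{-1/2}\le2\sqrt{T(J+2\sigma^2T)}.
\end{align*}
The lemma follows from (\ref{eq:frozen}) and Jensen's inequality.

\section{Proof of Lemma \ref{lem:cluster}}\label{app:cluster}
a) Given $\cF_s$, first reveal the whole future walks of the unlisted CoVs that have arrived by $s$. Then reveal the whole walks of the listed CoVs in increasing order of their numbers.

The history before the arrival of CoV $j$ involves only CoVs with smaller numbers. So before each step we know whether the list continues. If it continues with $j$, we also know $b'_j$, $\cV_{b'_j}$, and $w_j$. The increments of $j$ after $b'_j$ are independent of what has been revealed. Under adaptive traffic, so is the entry gain of an arrival after $s$. Hence, for any interval $K$ with $|K|\ge\sigma$ determined by the revealed data,
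\begin{align}\label{eq:fresh}
P(G_j(t)\in K\mid\text{revealed data})\le w_j|K|.
\end{align}
For a uniform arrival this follows from stationarity. Otherwise it follows from (\ref{eq:kernel}) if $t>b'_j$, and it is trivial if $t=b'_j$.

Stop the list just before its total weight would exceed $w$. This changes nothing on $\{W\le w\}$. For $a\ge1$, let $Z_a(l)$ count the tuples $j_0<\dots<j_a$ such that $j_1,\dots,j_a$ are among the first $l$ listed CoVs, $j_0\in\cV_{b'_{j_1}}$, and all their gains at $t$ are within $r$ of $G_{j_0}(t)$. Presence at $t$ is not required. Put $Z_0(l)=V$.

If $j$ is the $l$-th listed CoV, then (\ref{eq:fresh}) bounds the conditional mean of $Z_a(l)-Z_a(l-1)$ by $2rw_jZ_{a-1}(l-1)$. Let $x_0=2rw$ and $x_l=x_{l-1}-2rw_j\ge0$, and define
\begin{align*}
\Phi_l=\sum_{a=0}^qZ_a(l)\frac{x_l^{q-a}}{(q-a)!}.
\end{align*}
Since $x_l$ is known before step $l$ and $x^d+dzx^{d-1}\le(x+z)^d$ for $x,z\ge0$ and $d\ge1$, the sequence $\Phi_l$ is a supermartingale. The list has bounded length, so the final value of $Z_q$ has mean at most $\Phi_0=V(2rw)^q/q!$.

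A tuple counted by $Z$ has $b_{j_0}\le b'_{j_1}\le t$ and $j_0\in\cV_t$, hence $j_0\in\cV_{b'_{j_1}}$. On $\{W\le w\}$ it is therefore counted by $Z_q$, which proves a).

b) If $\Lambda_k(\mathcal L,t)>y$, then for some $q\ge k$ with $q/y>\sigma$, there are $q+1$ members of $\mathcal L$ whose gains have range at most $q/y$. By a) and $q!\ge(q/e)^q$, the probability in question is at most $\sum_{q\ge k}V(2ew/y)^q\le2V(2ew/y)^k$.

c) Integrate b) over $y\ge4ewV^{1/k}$.

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}
Since $\E R^{\rm first}\le\lambda T+V$, Lemma \ref{lem:reduce} reduces (\ref{eq:main}) to the crowding bound. Fix a subsystem $(S_t)$ and $\delta\ge\sigma$. Put
\begin{align*}
h=D^2/\sigma^2,\qquad k=\lceil\log V\rceil+3.
\end{align*}
Then $1\le h\le\sigma^{-2}\le T$, because $\lambda\le V$. Also $V^{1/k}\le e$ and $4\le k\le CV^{1/4}$.

For $0<g\le h$, divide the trip into consecutive \emph{$g$-epochs}. The epoch starting at $s$ is the longest interval $[s,t]$ with $t-s<g$ and at most $\lambda g$ arrivals in $(s,t]$. Epochs start at stopping times. Each epoch but the last has at least $g$ slots, or has more than $\lambda g$ arrivals in $(s,s']$, where $s'$ is the next start. The expected number of epochs is thus at most $1+2T/g\le3T/g$.

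In a $g$-epoch we use lists with $n=\lfloor\lambda g\rfloor$, which contain all arrivals after its first slot. To bound an expected sum over the trip, we apply Lemma \ref{lem:cluster} at the start of each epoch, sum over all offsets $u<g$, and multiply by $3T/g$.

\textbf{Adversarial traffic.} Here $\lambda h\le V$. If $N_\delta(S_t,t)\ge1$, every member of $S_t$ within $\delta$ of its maximum is counted by $Q_t(S,S)$. Thus $N_\delta(S_t,t)\le Q_t(S,S)$. Moreover, $\E J\le1+2(\lambda T+V)\le CVT/h$. The last two terms in Lemma \ref{lem:restart} are therefore at most $CTk\sqrt V/D\le CTV/D$.

For the first term, use the long lists of the $h$-epochs. They contain $S_t$ and have at most $2V$ members. Put $w_*=V/D$. For $z\ge1$, Lemma \ref{lem:cluster}b) with $w=w_*z^2$ gives
\begin{align*}
P(\Lambda_k>2e^2w_*z^3)\le P(W>w_*z^2)+2z^{-4}.
\end{align*}
Integrating against $d(z^3)$,
\begin{align*}
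\E\Lambda_k\le Cw_*\big(1+\E(W/w_*)^{3/2}\big).
\end{align*}
By convexity, $W^{3/2}\le\sqrt{2V}\sum_jw_j^{3/2}$. By (\ref{eq:weight}), the sum of $w_j^{3/2}$ over the offsets $u<h$ at which $j$ is listed is at most $C\sigma^{-3/2}h^{1/4}$. Hence, on every path,
\begin{align*}
\sum_{u<h}W^{3/2}\le C(V/\sigma)^{3/2}h^{1/4}=Chw_*^{3/2}.
\end{align*}
So $\E\sum_t\Lambda_k(S_t,t)\le CTV/D$, as required.

\textbf{Adaptive traffic.} Here $\lambda h\le V/D$. Arrivals may now be too frequent for a direct use of Lemma \ref{lem:restart}, so we separate the CoVs by age. Put $h_1=h/\sqrt V$ and $h_2=h/V$. At slot $t$, let $s_1$ and $s_2$ be the starts of the current $h_1$-epoch and $h_2$-epoch. Split $S_t$ into
\begin{align*}
\mathcal Y_t&=\{j\in S_t:b_j>s_2\},\\
\mathcal M_t&=\{j\in S_t:s_1<b_j\le s_2\},\\
\mathcal O_t&=\{j\in S_t:b_j\le\min\{s_1,s_2\}\}.
\end{align*}
Let $P_t$ count the pairs $i<j$ in $S_t$ with $j\in\mathcal Y_t$ and $|G_i(t)-G_j(t)|\le\delta$. We claim that
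\begin{align}\label{eq:three}
N_\delta(S_t,t)\le P_t+Q_t(\mathcal M,\mathcal M\cup\mathcal O)+Q_t(\mathcal O,\mathcal O).
\end{align}
Let $F$ consist of the members of $S_t$ within $\delta$ of its maximum, and assume $|F|\ge2$. If $F$ meets $\mathcal Y_t$, then its last arrival is in $\mathcal Y_t$ and belongs to $|F|-1$ counted pairs. Otherwise, the second term of (\ref{eq:three}) is at least $|F\cap\mathcal M_t|$, and the third is at least $|F\cap\mathcal O_t|-1$. This proves the claim.

i) For $P_t$, use the short lists of the $h_2$-epochs. They have $W\le\lambda h_2$ and are empty at offset $0$, so fewer than $h_2$ offsets contribute. Lemma \ref{lem:cluster}a) with $q=1$ gives
\begin{align*}
\E\sum_tP_t\le6T\delta V\lambda h_2\le6\delta TV/D.
\end{align*}

ii) For the second term, use Lemma \ref{lem:restart} with $2$ in place of $k$. The short lists of the $h_1$-epochs contain $\mathcal M_t$, have $W\le\lambda h_1$, and are empty at offset $0$. By Lemma \ref{lem:cluster}c),
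\begin{align*}
\E\sum_t\Lambda_2(\mathcal M_t,t)\le CT\sqrt V\lambda h_1\le CTV/D.
\end{align*}
Within an $h_2$-epoch, $\mathcal M_t\cup\mathcal O_t\subseteq\cV_{s_2}$. Each of these CoVs enters, moves from $\mathcal M$ to $\mathcal O$, and leaves at most once. Thus $\E J\le(3V+1)\,3T/h_2$, and $\sqrt{T\,\E J}/\sigma\le CTV/D$.

iii) For the third term, the long lists of the $h$-epochs contain $\mathcal O_t$ and have $W\le\lambda h+8V/(\sigma\sqrt{u+1})$ at offset $u$. By Lemma \ref{lem:cluster}c),
\begin{align*}
\E\sum_t\Lambda_k(\mathcal O_t,t)\le CT\Big(\lambda h+\frac V{\sigma\sqrt h}\Big)\le CTV/D.
\end{align*}
Within an $h_1$-epoch, $\mathcal O_t\subseteq\cV_{s_1}$, and each CoV enters and leaves $\mathcal O_t$ at most once. Thus $\E J\le(2V+1)\,3T/h_1$, and
\begin{align*}
k\sqrt{T\,\E J}/\sigma\le CTkV^{3/4}/D\le CTV/D.
\end{align*}
Since also $kT\le CTV/D$, each term of (\ref{eq:three}) has expected sum at most $C\delta TV/D$.

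\section{Proof of Lemma \ref{lem:round}}\label{app:round}
Let $\epsilon=(1-\gamma)/4$. Consider the scales $\delta=16^l\sigma^{1-\epsilon}\le\sigma^{1-2\epsilon}$ with integer $l\ge0$. Their number is between $\epsilon L/3$ and $L$. For each scale put $m=\lceil36\delta^2/(\epsilon\sigma^2L)\rceil$. Uniformly as $\sigma\to0$,
\begin{align}\label{eq:small}
m\to\infty,\qquad m\sigma^2/\delta^2\to0,\qquad VL\delta/D\to0.
\end{align}
We can therefore choose at least $cD^2/(\sigma^2m)$ disjoint blocks $B=(t_0,t_0+m]$ with $[t_0,t_0+m]\subseteq I$. To a seat $i$, a scale $\delta$, and a block $B$, assign the charge
\begin{align*}
Y=\sum_{t\in B}R_t\Big[&\mathbb I(a_t=i,\ \delta/2\le R_t\le5\delta)\\
&+\tfrac1L\,\mathbb I(i\text{ is the unique best seat at }t)\Big].
\end{align*}
The intervals $[\delta/2,5\delta]$ are disjoint, and there are at most $L$ scales. So all charges together are at most $2\sum_{t\in I}R_t$. We show that each has mean at least $c\delta^2/D$.

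Let $M(t)$ be the largest gain among the seats other than $i$. Define $\Gamma$ as the event that
\begin{gather*}
1-D/2\le M(t_0)\le1-4\delta,\\
|M(t)-M(t_0)|\le\delta,\quad\forall t\in B,\\
2\delta\le M(t_0)-G_i(t_0)\le3\delta.
\end{gather*}
The first condition has probability at least $1/1000-60V\delta/D$. The second holds unless one of the following occurs among the other seats:
\begin{itemize}
\item The two best gains at $t_0$ are within $L\delta$. This has probability at most $15VL\delta/D$, by the argument of Appendix \ref{app:exo}.
\item The best gain at $t_0$ moves by more than $\delta$ during $B$. This has probability at most $m\sigma^2/\delta^2$, by Kolmogorov's inequality.
\item Some gain moves by more than $L\delta$ during $B$. This has probability at most $2Ve^{-L^2}$, by the Gaussian maximal inequality.
\end{itemize}
All three probabilities tend to zero. Given the other seats and the first condition, the third condition asks $G_i(t_0)$ to lie in a subinterval of $[1-D,1]$ of length $\delta$. By independence,
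\begin{align}\label{eq:gamma}
P(\Gamma)\ge c\delta/D.
\end{align}

Let $\mathcal H$ be generated by $\cF_{t_0}$ and the gains of the other seats during $B$. It determines $\Gamma$. It also determines whether and when $i$ is first scheduled in $B$, because the algorithm receives no new observation of $i$ before then. The increments of $i$ after $t_0$ are independent of $\mathcal H$. On $\Gamma$ there are two cases.

i) Seat $i$ is scheduled in $B$. By Chebyshev's inequality, its gain at the first such slot is within $\delta/2$ of $G_i(t_0)$ with conditional probability at least $1/2$. The regret of that slot is then in $[\delta/2,5\delta]$. Hence $\E[Y\mid\mathcal H]\ge\delta/4$.

ii) Seat $i$ is not scheduled in $B$. Take $t=t_0+n$ with $m/2\le n\le m$. The interval $G_i(t_0)+[5\delta,6\delta]$ lies in $[0,1]$. By (\ref{eq:kernel}) and (\ref{eq:small}), it contains $G_i(t)$ with conditional probability at least
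\begin{align*}
\frac\delta{\sigma\sqrt{2\pi m}}\,e^{-36\delta^2/(m\sigma^2)}\ge\sigma^\epsilon.
\end{align*}
In that event $i$ is the unique best seat and $R_t\ge\delta$. Since $m\ge\sigma^{-2\epsilon}/L$, for small $\sigma$ we get
\begin{align*}
\E[Y\mid\mathcal H]\ge m\sigma^\epsilon\delta/(2L)\ge\delta/4.
\end{align*}

Thus $\E Y\ge c\delta^2/D$. There are $V$ seats, at least $cL$ scales, and at least $cLD^2/\delta^2$ blocks at scale $\delta$. The expected total charge is at least $cVDL^2$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The upper bounds are Theorems \ref{thm:exo} and \ref{thm:adaptive}.

a) The classes are nested, so it suffices to force each term separately.

\textbf{The term $\lambda$.} For $\lambda>0$, use two seats, and replace both occupants every $\ell=\lceil2/\lambda\rceil\le3/\lambda$ slots. The arrival rate is at most $\lambda$. At slot $1$ and at each replacement, both gains are fresh uniform variables, and the expected regret is $1/6$. Hence $\bar R_{\mathcal A}\ge1/(6\ell)\ge\lambda/18$.

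\textbf{The term $vL^2$.} Use $V$ permanent candidates. Every interval of $\lfloor\sigma^{-2}\rfloor$ slots is $1$-crowded, and the trip contains at least $\sigma^2T/2$ disjoint ones. Lemma \ref{lem:round} gives $\bar R_{\mathcal A}\ge cvL^2$.

\textbf{The mixed term.} The term $L^2v^{1-1/p}\lambda^{1/p}$ is at most $2vL^2$ if $\lambda\le4v$, and at most $\lambda$ if $\lambda\ge vL^4$. So assume $4v\le\lambda\le vL^4$, and put
\begin{align*}
D=(4v/\lambda)^{1/p}\in[L^{-2},1],\qquad h=\lfloor D^2/\sigma^2\rfloor\ge\frac{D^2}{2\sigma^2}.
\end{align*}
Use $\lfloor T/h\rfloor$ rounds of $h$ slots, with no changes afterwards. Every seat receives a new CoV at the start of each round.

For adversarial traffic, this CoV has entry gain $1$ and stays for the round. The arrival rate is at most $V/h\le\lambda$.

For adaptive traffic, a CoV with entry gain below $1-D$ is replaced after one slot, and any other stays for the round. The exception is that the $n$-th CoV of a seat in a round always stays, where $n=\lceil1/D\rceil\le2/D$. The arrival rate is at most $Vn/h\le4v/D^3=\lambda$. The final occupant has entry gain in $[1-D,1]$ with probability $1-(1-D)^n\ge1/2$.

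For small $\sigma$ we have $n\le h/4$. In both constructions, during the second half of a round, each occupant has therefore taken between $h/4$ and $h$ steps. Conditionally on its entry time and entry gain, (\ref{eq:kernel}) applies with $r\in[D/3,D]$. So the density of its gain is at most $15/D$, and on $[1-D,1]$ it is at least
\begin{align*}
\frac{e^{-9/2}}{2\sqrt{2\pi}\,D}\ge\frac1{500D}.
\end{align*}
The second half of each round is thus $D$-crowded. By Lemma \ref{lem:round},
\begin{align*}
\bar R_{\mathcal A}\ge cVDL^2/h\ge cL^2v^{1-1/p}\lambda^{1/p}.
\end{align*}

b) Replace all $V$ candidates every $\ell=\lceil V/\lambda\rceil$ slots. The arrival rate is at most $\lambda$, while $\ell\to\infty$ and $\sigma^2\ell\to0$. There are $(1-o(1))\lambda T/V$ complete rounds. It suffices to show that each has expected regret at least $V(\kappa_V-o(1))$, so consider a round whose expected regret is at most $V$.

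Let $F_i$ be the event that CoV $i$ of this round is never scheduled, and put $\pi_i=P(F_i)$. Off $F_i$, let $t_i$ be the first slot at which it is scheduled. Both $F_i$ and $t_i$ are determined by the seeds and the other walks.

With $M(t)$ the best of the other gains, the conditional mean of $R_t$ on $F_i$ is at least $(1-M(t))^2/2$. Also $P(M(t)>1-\pi_i/(2V))\le\pi_i/2$. The expected regret of the round is therefore at least $\ell\pi_i^3/(16V^2)$, which forces $\pi_i\to0$.

At the start of the round, $\E G^*=V/(V+1)$. By Doob's inequality, the largest displacement of any gain during the round has mean at most $2V\sigma\sqrt\ell$. Since $G_i(t_i)$ is uniform conditionally on $\bar F_i$,
\begin{align*}
\E[R_{t_i}\mathbb I(\bar F_i)]\ge\frac V{V+1}-\pi_i-2V\sigma\sqrt\ell-\frac12=\kappa_V-o(1).
\end{align*}
The slots $t_i$ are distinct, so summing over $i$ finishes the proof.

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
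Use the adaptive traffic of Appendix \ref{app:lower} with $V=2$ and arrival budget $vL^4$, so that $D=(4/L^4)^{1/3}$. MASS completes its first visits before the second half of each round. Repeat Appendix \ref{app:round} with $\gamma=1/2$ and the shorter blocks $m=\lceil100\delta^2/\beta^2\rceil$. Then (\ref{eq:small}), (\ref{eq:gamma}), and case i) still hold, and $\beta<\delta$ for small $\sigma$.

Suppose that $\Gamma$ holds and that $E_{t_0}$ holds with $\beta/2$ in place of $\beta$. If $i$ were not scheduled in $B$, its index at $t_0+m$ would be at least
\begin{align*}
&G_i(t_0)-\tfrac\beta2\sqrt{t_0-\tau_i}+\beta\sqrt{t_0+m-\tau_i}\\
&\qquad\ge G_i(t_0)+\tfrac\beta2\sqrt m\ge G_i(t_0)+5\delta.
\end{align*}
The other CoV would have been scheduled in the preceding slot, so its index would be at most $G_i(t_0)+4\delta+\beta$. This contradicts the scheduling rule.

By Lemma \ref{lem:well}, the $\mathcal H$-measurable event that $\Gamma$ holds and $i$ is scheduled in $B$ thus has probability at least $c\delta/D-8\sigma^6$. Case i) gives $\E Y\ge c\delta^2/D$. There are now at least $cL^2D^2/\delta^2$ blocks at each scale, so each round costs at least $cDL^3$. Hence $\RM\ge c\sigma^2L^3/D\ge c\sigma^2L^{13/3}$.

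\end{document}
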